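# Sharp Measurement Bounds for OMP/OLS in Terms of Sparsity and Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many measurements orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) need in order to identify in $k$ steps, under bounded noise, the support of every $k$-sparse vector of $\mathbb R^n$ with a prescribed decay. If the sorted magnitudes are halved every $L$ positions, this number is
$$\min\{n,\ k\sqrt L+L^2\}.$$
The lower bound holds for every dictionary. The upper bound follows from a recovery condition that couples the mutual coherence with the square of the restricted isometry constant. When $L$ is small, we also construct explicit dictionaries whose number of rows is nearly linear in $k$.

## I. Introduction

This paper deals with two greedy algorithms for sparse recovery, orthogonal matching pursuit (OMP) [1] and orthogonal least squares (OLS) [2]. Both add one atom to an active set at each iteration and then fit the data by least squares. OMP takes the atom most correlated with the residual, and OLS takes the atom giving the best new fit. As in [4], [6], "Oxx" stands for either algorithm.

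The classical guarantees ask that all $k$-sparse vectors be recovered in $k$ steps. They require a mutual coherence $\mu<1/(2k-1)$ [3], [4], or a restricted isometry constant (RIC) of order $k^{-1/2}$ [5]. For large underdetermined systems, either requirement costs about $k^2$ measurements. Nearly linear bounds are available if wrong selections are tolerated [11], but that is a different notion of success.

Herzet, Drémeau and Soussen [6] showed that the coherence condition can be relaxed when the coefficients decay. They also showed that no decay allows one to go past $\mu<1/k$, and they concluded that their conditions still need $m\sim k^2$ measurements. This leaves open how many measurements a given decay actually saves.

Partial answers are known. Suppose that the magnitudes are halved every $L$ positions. RIC analyses in the line of [5], [7] need an RIC of order at most $L^{-1/2}$, hence about $kL\log(n/k)$ random measurements. For one fixed, geometrically decaying vector, about $k+L\log n$ Gaussian measurements suffice [8]. Schnass [9] studied decaying vectors with random signs. The negative results that we know concern particular random ensembles [10], or extremal dictionaries for a given coherence or RIC. They do not exclude that a well-designed dictionary could do much better.

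We settle the question in the bounded-noise setting, up to logarithmic factors. The optimal number of measurements is $k\sqrt L+L^2$, capped at $n$. The main contribution is the lower bound $k\sqrt L$. It reflects the fact that the atoms already selected, although correct, can turn the residual towards a wrong atom. To prove that no dictionary escapes this effect, we replace subsets of atoms by continuous weights and choose these weights by a fixed-point argument.

Section II states and discusses the results. Section III contains the proofs.

## II. Context and Main Results

We observe
$$y=Ax+\eta,$$
where $A\in\mathbb R^{m\times n}$ has unit-norm columns $a_1,\dots,a_n$ and $\eta$ is a noise vector. Let $x_1^*\ge x_2^*\ge\cdots$ be the sorted magnitudes of $x$, extended by zeros, and let $x_{\min}$ be the smallest nonzero one.

Fix integers $1\le L\le k<n$. Among the nonzero vectors with at most $k$ nonzero entries, we consider two classes:
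$$\mathcal G(k,L):\quad x^*_{i+1}\le 2^{-1/L}x^*_i\ \ \forall i,\qquad\qquad \mathcal H(k,L):\quad x^*_{i+L}\le \tfrac12x^*_i\ \ \forall i .$$
The first is a "horizon-1" class in the sense of [6]. The second, close to the model of [9], contains the first and allows flat stretches of length $L$. The class $\mathcal H(k,k)$ contains all nonzero $k$-sparse vectors.

Oxx *succeeds* if its first $\|x\|_0$ selections form the support of $x$, however ties are broken. We call $A$ *$(\mathcal X,\gamma)$-admissible* if Oxx succeeds for all $x\in\mathcal X$ and all $\eta$ with $\|\eta\|_2\le\gamma x_{\min}$. We denote by $m^\star(\mathcal X,\gamma)$ the least number of rows of such a dictionary. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. The Optimal Number of Measurements

**Theorem 1.** *Let $0<\gamma\le1/3$ and $\mathcal G(k,L)\subseteq\mathcal X\subseteq\mathcal H(k,L)$. Put $m_0=\min\{n,\ k\sqrt L+L^2\}$. Then, for OMP and for OLS,*
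$$\frac{c\,\gamma^{21}}{\log^6(2k)}\;m_0\ \le\ m^\star(\mathcal X,\gamma)\ \le\ C\,m_0\log n .$$

The powers of $\gamma$ and of the logarithm have not been optimized. The polynomial dependence on $k$ and $L$ is exact.

**Corollary 1.** *Fix $\gamma\in(0,1/3]$ and $\lambda\in[0,1]$. If $L=k^{\lambda+o(1)}$ and $k^2\le n\le\exp(k^{o(1)})$ as $k\to\infty$, then*
$$m^\star=k^{\max\{1+\lambda/2,\ 2\lambda\}+o(1)}.$$

In this range the quadratic cost disappears for every $\lambda<1$, and the regime changes at $L=k^{2/3}$. A nearly linear number of measurements is possible if and only if $L=k^{o(1)}$.

The following heuristic, which is not used in the proofs, explains the two terms. Suppose that a set $Q$ of about $k$ correct atoms has been selected, and that what remains is a signed sum $u$ of $L$ atoms. Each remaining correct atom has a score of about $1$. To second order, a wrong atom $a_j$ has the score
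$$\Big|\langle a_j,u\rangle-\sum_{q\in Q}\langle a_j,a_q\rangle\langle a_q,u\rangle\Big|.$$
If inner products have size $m^{-1/2}$, the first term can reach $L/\sqrt m$. The second reaches $k\sqrt L/m$ when all its summands have the same sign.

### B. Sufficient Conditions and Explicit Dictionaries

Let $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$ and $\delta_k=\max_{|S|\le k}\|A_S^TA_S-I\|$.

**Theorem 2.** *If $\delta_k<1$ and*
$$2L\mu+\sqrt{2L}\,\frac{\delta_k^2}{1-\delta_k}\le\frac18,\tag{1}$$
*then $A$ is $(\mathcal H(k,L),1/3)$-admissible for both algorithms.*

Condition (1) allows $\delta_k$ of order $L^{-1/4}$ and $\mu$ of order $1/L$. This is consistent with the barrier $\mu<1/k$ of [6], which concerns conditions on $\mu$ alone.

We use random matrices to satisfy (1). For fast decay, randomness can be avoided.

**Theorem 3.** *For every fixed $\alpha>0$, one can construct in deterministic polynomial time a dictionary that is $(\mathcal H(k,L),1/3)$-admissible for both algorithms and has*
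$$m=O(kL^2\log^2n)+O_\alpha\big(k^{1+\alpha}\log^{4+4/\alpha}n\big).$$

For $L=1$ this covers the vectors of [6, Corollary 1], with $k^{1+\alpha}$ in place of $k^2$. Explicit matrices of comparable size were known for $\ell_1$ minimization [16]. The best explicit restricted isometries that we know need $m=k^{3/2+o(1)}$ [13]. Theorem 3 does not go through an RIC bound.

### C. A Converse for Arbitrary Dictionaries

Write $P_S$ for the orthogonal projector onto the span of $A_S$, and $P_S^\perp=I-P_S$. The lower bound of Theorem 1 rests on a statement about least-squares coefficients in which no algorithm appears.

**Theorem 4.** *Let $1\le\ell\le k<n$ and $0<\kappa\le1$. Suppose that, for every $S$ with $|S|\le k$,*
$$\|P^\perp_{S\setminus\{i\}}a_i\|_2\ge\kappa\qquad\text{for all } i\in S,\tag{C1}$$
$$\sum_{i\in R}|(A_S^\dagger a_j)_i|\le1/\kappa\qquad\text{for all } j\notin S\text{ and } R\subseteq S\text{ with } |R|\le\ell.\tag{C2}$$
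*Then*
$$m\ge \frac{c\,\kappa^{13}}{\log^4(2k)}\min\{n,\ k\sqrt\ell+\ell^2\}.$$

Condition (C2) is a relaxed form of the exact recovery condition at intermediate iterations of [4]. We show below that admissibility implies both conditions. Noise is used only to obtain (C1). Hence the lower bound of Theorem 1 also applies to noiseless recovery by any dictionary that satisfies (C1) with constant $\gamma$.

## III. Technical Details

Section III-A fixes notation. Section III-B collects lemmas valid for all dictionaries, and Section III-C proves the theorems.

### A. OMP and OLS

For an active set $Q$, let $\tilde a_i=P_Q^\perp a_i$. Put $\tilde c_i=\tilde a_i$ for OMP, and $\tilde c_i=\tilde a_i/\|\tilde a_i\|_2$ for OLS, with $\tilde c_i=0$ if $\tilde a_i=0$. Oxx selects an index $i\notin Q$ that maximizes the *score* $|\langle\tilde c_i,y\rangle|$; see [4].

Suppose that $A_S$ has independent columns and that $S$ is the disjoint union of $Q$ and $R$. Let $\Omega$ be the $R\times R$ block of $(A_S^TA_S)^{-1}$. Block inversion gives
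$$\Omega=(\tilde A_R^T\tilde A_R)^{-1},\qquad (A_S^\dagger y)_R=\Omega\tilde A_R^Ty,\tag{2}$$
and, for $q\in R$,
$$\sum_{i\in R}|\Omega_{iq}|=\|P^\perp_{S\setminus\{q\}}a_q\|_2^{-2}\Big(1+\sum_{i\in R\setminus\{q\}}|(A^\dagger_{S\setminus\{q\}}a_q)_i|\Big).\tag{3}$$

For weights $w\in\mathbb R_+^n$, we write
$$|w|=\sum_qw_q,\qquad\Sigma_w=\sum_qw_qa_qa_q^T,\qquad K_w=(I+\Sigma_w)^{-1}.$$
The vector $K_wy$ is the residual of a ridge regression. For $v\in\mathbb R^m$ we abbreviate $v[q]=\langle a_q,v\rangle$. If $v=K_wy$, then
$$\|v\|_2^2+\sum_qw_q\,v[q]^2=\langle v,y\rangle.\tag{4}$$
If $w\ge1$ on the support $R$ of a vector $z$, then $K_w\preceq(I+A_RA_R^T)^{-1}$, so that
$$\langle Az,K_wAz\rangle\le\|z\|_2^2.\tag{5}$$

### B. Some Useful Lemmas

**Lemma 1.** *Suppose that $|\langle\tilde a_j,Az\rangle-z_j|\le1/8$ for all $Q$, all $j\notin Q$, and all $z$ vanishing on $Q$ with $|Q|+\|z\|_0\le k$, $\|z\|_\infty=1$ and $\|z\|_1\le2L$. Then $A$ is $(\mathcal H(k,L),1/3)$-admissible for both algorithms.*

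*Proof:* Taking $z=e_j$ shows that $\|\tilde a_j\|_2^2\ge7/8$. Let $x\in\mathcal H(k,L)$ and $Q\subsetneq\operatorname{supp}x$. Let $z$ be $x$ with its entries in $Q$ set to zero. By scaling we may assume that $\|z\|_\infty=1$, and then $\|\eta\|_2\le1/3$. The decay gives $\|z\|_1\le L(1+\frac12+\cdots)=2L$.

An index with $|z_i|=1$ has score at least $\frac78-\frac13$. An index outside the support has score at most $\frac17+\frac13$, which is smaller. $\square$

The next lemma is the usual trace–rank inequality behind the Welch bound; see [18].

**Lemma 2.** *Let $(U,Z)$ be a pair of finitely valued random vectors in $\mathbb R^m$, and let $(U',Z')$ be an independent copy. Then*
$$(\mathbb E\langle U,Z\rangle)^2\le m\,\mathbb E\langle U',Z\rangle^2.$$

*Proof:* Let $p_\omega$ be the probabilities of the outcomes. The matrix with entries $\sqrt{p_\omega p_{\omega'}}\langle U_{\omega'},Z_\omega\rangle$ has rank at most $m$. Its trace is therefore at most $\sqrt m$ times its Frobenius norm in absolute value. $\square$

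Ridge regression is an average of subset regressions. This fact is known (see [17]), and we include a proof.

**Lemma 3.** *Given $w\in\mathbb R^n_+$, draw $S\subseteq\{1,\dots,n\}$ with probability*
$$\mathbb P(S)=\frac{\det(A_S^TA_S)\prod_{q\in S}w_q}{\det(I+\Sigma_w)}.$$
*For $y\in\mathbb R^m$, let $\beta^S=A_S^\dagger y$, extended by zeros. Then*
$$\mathbb E\beta_i^S=w_i\langle a_i,K_wy\rangle,\qquad \mathbb EP_S^\perp=K_w,$$
$$\mathbb P(i\in S)\le\frac{w_i}{1+w_i},\qquad\mathbb E\|\beta^S\|_2^2\le|w|\,\|y\|_2^2,\qquad\mathbb E\,2^{|S|}\le e^{|w|}.$$

*Proof:* For any $B\in\mathbb R^{m\times n}$, expansion in principal minors gives
$$\det(I+B\operatorname{diag}(w)A^T)=\sum_S\det(A_S^TB_S)\prod_{q\in S}w_q .$$
Sets $S$ for which $A_S$ has dependent columns contribute nothing. The choice $B=A$ shows that $\mathbb P$ is a probability. Taking $B=A+\zeta ye_i^T$ and comparing the coefficients of $\zeta$ gives the first identity. Multiplying it by $a_i$ and summing gives $\mathbb EP_S=\Sigma_wK_w=I-K_w$.

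For $i\notin S$, we have $\mathbb P(S\cup\{i\})=w_i\|P_S^\perp a_i\|_2^2\,\mathbb P(S)$. When this is positive, $|\beta_i^{S\cup\{i\}}|\le\|y\|_2/\|P^\perp_Sa_i\|_2$. Summing over $S$ yields $\mathbb P(i\in S)\le w_i\mathbb P(i\notin S)$ and $\mathbb E(\beta_i^S)^2\le w_i\|y\|_2^2$. Finally,
$$\mathbb E\,2^{|S|}=\frac{\det(I+2\Sigma_w)}{\det(I+\Sigma_w)}\le e^{\operatorname{tr}\Sigma_w}=e^{|w|}.\qquad\square$$

The last lemma is the key to the converse. Two vectors are regressed with different weights, and each residual dominates the other on its own weighted atoms. Pooling the weights can then help only if the two pooled residuals correlate with the same atoms.

**Lemma 4.** *Let $w^0,w,w'\in\mathbb R_+^n$ and $y,y'\in\mathbb R^m$. Put*
$$u=K_{w^0+w}\,y,\qquad u'=K_{w^0+w'}\,y',\qquad v=K_{w^0+w+w'}\,y,\qquad v'=K_{w^0+w+w'}\,y',$$
$$X=\sum_q(w_q+w_q')\,|v[q]\,v'[q]|,$$
$$Y=\sum_qw_q\big(|u'[q]|-\tfrac54|u[q]|\big)_+^2+\sum_qw'_q\big(|u[q]|-\tfrac54|u'[q]|\big)_+^2 .$$
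*Then, for all weights $0\le\omega\le w$,*
$$\sum_q\omega_q\langle a_q,K_\omega u'\rangle^2\le5X+8Y.$$

*Proof:* Set $D=\sum_qw'_q\,u[q]v[q]$ and $D'=\sum_qw_q\,u'[q]v'[q]$. With $G=I+\Sigma_{w^0+w'}$, we have $G(u'-v')=\Sigma_wv'$. Hence $D'=\langle u'-v',G(u'-v')\rangle+\langle v',\Sigma_wv'\rangle$, and
$$D'\ge\|u'-v'\|_2^2+\sum_qw'_q\,(u'-v')[q]^2+\sum_qw_q\,v'[q]^2.\tag{6}$$
The symmetric inequality holds for $D$. In particular, $D\ge0$.

Let $\epsilon_q=(|u'[q]|-\frac54|u[q]|)_+$. Then $|u'[q]|\le\frac54|v[q]|+\frac54|(u-v)[q]|+\epsilon_q$. Using $ab\le\frac12a^2+\frac12b^2$ and $ab\le\frac18a^2+2b^2$, we get
$$D'\le\sum_qw_q\Big(\tfrac54|v[q]v'[q]|+\tfrac34\,v'[q]^2+\tfrac58\,(u-v)[q]^2+2\epsilon_q^2\Big).$$
Add the symmetric bound for $D$, and apply (6) and its counterpart. This gives $D+D'\le\frac54X+\frac34(D+D')+2Y$, so $D'\le5X+8Y$.

By (6), $D'$ is at least the minimum over $g$ of $\|u'-g\|_2^2+\langle g,\Sigma_\omega g\rangle$. The minimizer is $g=K_\omega u'$. Dropping the first term proves the claim. $\square$

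### C. Proofs of the Main Results

#### 1) Proofs of the sufficient conditions

We separate a first-order term from a second-order term, as in [9]:
$$|\langle\tilde a_j,Az\rangle-z_j|\le\mu\|z\|_1+\|P_Qa_j\|_2\,\|P_QAz\|_2.\tag{7}$$

*Proof of Theorem 2:* Let $Q,j,z$ be as in Lemma 1. Since $z$ vanishes on $Q$, we have $\|A_Q^TAz\|_2\le\delta_k\|z\|_2$. Thus $\|P_QAz\|_2\le\delta_k\|z\|_2/\sqrt{1-\delta_k}$, and the same bound applies to $e_j$. As $\|z\|_2^2\le2L$, the right side of (7) is at most the left side of (1). Lemma 1 concludes. $\square$

*Proof of the upper bound in Theorem 1:* The identity matrix satisfies (1), so $m^\star\le n$. Condition (1) also holds when $\mu\le1/(32L)$ and $\delta_k\le L^{-1/4}/6$.

Let $A$ have independent, uniformly distributed entries $\pm m^{-1/2}$. By Hoeffding's inequality, the bound on $\mu$ holds with probability at least $2/3$ once $m\ge CL^2\log n$. By [12, Theorem 9.2], $\delta_k\le\delta$ holds with probability at least $2/3$ once $m\ge C\delta^{-2}k\log(en/k)$. Hence $C(k\sqrt L+L^2)\log n$ rows suffice. $\square$

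*Proof of Theorem 3:* Put $\theta=1/(96L)$ and $\nu=\theta/(2\sqrt k)$. We use two known constructions.

- DeVore's polynomial construction [14] gives an explicit matrix $F$ with $n$ unit columns, coherence at most $\nu$, and $O(\nu^{-2}\log^2n)$ rows.
- By [15, Theorem 1.3], there is an explicit bipartite graph with $n$ left vertices of degree $d=O_\alpha(\log^{2+2/\alpha}n)$ and $O(d^2k^{1+\alpha})$ right vertices, in which every set of $s\le k$ left vertices has at least $3ds/4$ neighbors. By [16, Theorem 1], its adjacency matrix $\Phi$ satisfies $\|\Phi g\|_1\ge d\|g\|_1/2$ for all $k$-sparse $g$.

The matrix $B=\Phi/\sqrt d$ has unit columns. For $k$-sparse $g$, the vector $\Phi g$ has at most $kd$ nonzero entries, so $\|g\|_1\le2\sqrt k\,\|Bg\|_2$. Define
$$A=\begin{pmatrix}\sqrt{1-\theta}\,F\\ \sqrt\theta\,B\end{pmatrix}.$$
Its coherence is at most $\nu+\theta\le2\theta$. If $|Q|\le k$, $g$ is supported on $Q$, and $j\notin Q$, then
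$$|\langle a_j,Ag\rangle|\le\nu\|g\|_1+\theta\|Bg\|_2\le2\theta\|Bg\|_2\le2\sqrt\theta\,\|Ag\|_2 .$$
Thus $\|P_Qa_j\|_2\le2\sqrt\theta$ for all $j\notin Q$. The right side of (7) is then at most $6\theta\|z\|_1\le1/8$, and Lemma 1 applies. $\square$

#### 2) Proof of the converse part of Theorem 1

We first reduce the converse to Theorem 4.

**Lemma 5.** *Let $A$ be $(\mathcal G(k,L),\gamma)$-admissible for OMP or for OLS. Put*
$$M=11+\lceil\log_2(L/\gamma^3)\rceil,\qquad\ell=\lfloor\gamma^3L/(11M)\rfloor.$$
*Then (C1) holds with $\kappa=\gamma$, and (C2) holds with $\kappa=\gamma/4$.*

*Proof:* We begin with a reachability property, in the spirit of [4]. Let $z\in\mathcal G(k,L)$ vanish on $Q$, with $|Q|+\|z\|_0\le k$, and let $\|\eta\|_2\le\gamma z_{\min}$. We claim:

$(\ast)$ *At the active set $Q$, every maximizer of the score for the input $Az+\eta$ lies in $\operatorname{supp}z$.*

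This is immediate if $Q$ is empty. Otherwise, let $x^0$ have support $Q$ and entries $\frac12,\frac14,\dots$. For large $N$, the vector $x=Nx^0+z$ lies in $\mathcal G(k,L)$, and $x_{\min}=z_{\min}$. There are finitely many active sets, and for each of them the scores are continuous and homogeneous in the input. So, for large $N$, every run of Oxx on $Ax+\eta$ is also a run on $Ax^0$. It therefore reaches $Q$ after $|Q|$ steps. Its next selection must be correct, which proves $(\ast)$.

For (C1), let $Q=S\setminus\{i\}$ and suppose that $\|\tilde a_i\|_2\le\gamma$. With $z=e_i$ and $\eta=-\tilde a_i$, all scores vanish. Since $n>k$, this contradicts $(\ast)$.

We prove (C2) by induction on $r=|R|\le\ell$, the case $r=0$ being trivial. Let $Q=S\setminus R$ and $\beta=(A_S^\dagger a_j)_R$. By (3), (C1) and the induction hypothesis, the absolute row sums of $\Omega$ are at most $5\gamma^{-3}$. Let $\xi\in\mathbb R^R$ have the signs of $\beta$ (positive where $\beta_i=0$) and independent magnitudes, uniform on $[1,2]$. Put $z=\Omega\xi$, so that $\|z\|_\infty\le10\gamma^{-3}$.

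We now perturb $z$ into $\mathcal G(k,L)$. Cover $[0,10\gamma^{-3}]$ by at most $11r\gamma^{-3}$ cells $[i/r,(i+1)/r)$. For $T\subseteq R$, the matrix $(\Omega_{TT})^{-1}$ is by (2) a Gram matrix of vectors of norm at most $1$, so $\det\Omega_{TT}\ge1$. Given $\xi_{R\setminus T}$, the vector $z_T$ thus has density at most $1$. The probability that some cell contains at least $M$ of the magnitudes $|z_i|$ is therefore at most
$$11r\gamma^{-3}\binom rM\Big(\frac2r\Big)^M\le11L\gamma^{-3}\,2^{-M}<1 .$$

Fix $\xi$ for which this does not occur. Keeping the signs, move the magnitudes within their cells to distinct nonzero multiples of $1/(rM)$. The resulting vector $z'$ satisfies $\|z'-z\|_1\le1$. Its consecutive magnitudes have ratio at least
$$1+\frac{\gamma^3}{11rM}\ge1+\frac1L\ge2^{1/L}.$$
Hence $z'$, extended by zeros, belongs to $\mathcal G(k,L)$.

By (2), $|\langle\tilde a_i,Az'\rangle|\le3$ for $i\in R$, whereas $\langle\tilde a_j,Az'\rangle\ge\|\beta\|_1-1$. For either algorithm, $(\ast)$ and (C1) give $\|\beta\|_1\le1+3/\gamma\le4/\gamma$. $\square$

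*Proof of the lower bound in Theorem 1:* Note that $M\le C\gamma^{-1}\log(2k)$. If $\ell\ge1$, then $\ell\ge c\gamma^4L/\log(2k)$. The bound follows from Theorem 4, because $k\sqrt\ell+\ell^2\ge(\ell/L)^2(k\sqrt L+L^2)$. If $\ell=0$, then $m_0\le2kL\le Ck\gamma^{-4}\log(2k)$, while (C1) gives $m\ge k$. $\square$

#### 3) Proof of Theorem 4

Since $m\ge k$, we may assume that $k\ge120$ and $\ell\ge2$. Both hypotheses persist when $\ell$ is decreased or columns are deleted. At the cost of absolute constants, we can thus assume from now on that
$$2\le\ell\le b:=\lfloor k/60\rfloor,\qquad k<n\le2k^2.$$
We first transfer the hypotheses to ridge regression.

**Lemma 6.** *Let $w\in\mathbb R^n_+$ with $|w|\le k/8$.*

1. *If $j\notin R$ and $\min\{|R|,|w|\}\le\ell$, then $\sum_{i\in R}w_i|\langle a_i,K_wa_j\rangle|\le3/\kappa$.*
2. *If $\|z\|_0\le\ell$ and $w\le3$ on the support of $z$, then $\langle Az,K_wAz\rangle\ge\kappa^3\|z\|_2^2/16$.*

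*Proof:* 1) By the Sherman–Morrison formula, setting $w_j$ to zero multiplies $K_wa_j$ by a factor at least $1$. So we assume that $w_j=0$ and apply Lemma 3 with $y=a_j$. The sum is at most $\mathbb E\|\beta^S_R\|_1$.

If $|S|\le k$, then (C2) gives $\|\beta_R^S\|_1\le\kappa^{-1}(1+|S\cap R|/\ell)$. Since $\mathbb E|S\cap R|\le\ell$, these sets contribute at most $2/\kappa$. By Cauchy–Schwarz, the other sets contribute at most
$$\big(\mathbb E\|\beta^S\|_2^2\cdot\mathbb E[\,|S|\mathbf 1_{|S|>k}]\big)^{1/2}\le\big(\tfrac k8\cdot k\,2^{-k}e^{k/8}\big)^{1/2}\le1.$$

2) By (3), (C1) and (C2), the matrix $\Omega$ of (2) has norm at most $2\kappa^{-3}$ whenever $|Q|+|R|\le k$ and $|R|\le\ell$. For a random set $S$ with $|S|\le k/2$, take $Q=S$ and $R=\operatorname{supp}z\setminus S$. This gives
$$\|P_S^\perp Az\|_2^2\ge\frac{\kappa^3}2\sum_{i\notin S}z_i^2 .$$
For $i\in\operatorname{supp}z$, Lemma 3 gives $\mathbb P(i\notin S,\ |S|\le k/2)\ge\frac14-2^{-k/2}e^{k/8}\ge\frac18$. Taking expectations proves the claim. $\square$

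*The term $\ell^2$.* For each $j$, let $w$ minimize $\langle a_j,K_wa_j\rangle$ subject to $0\le w\le1$ and $|w|=\ell$. Put $v_j=K_wa_j$. The partial derivatives of the objective are $-v_j[q]^2$. By optimality, $|v_j[q]|\le|v_j[i]|$ whenever $w_q<1$ and $w_i>0$.

Lemma 6 gives $v_j[j]\ge\kappa^3/16$ and, after adding the term $i=j$, $\sum_iw_i|v_j[i]|\le4/\kappa$. Hence $|v_j[q]|\le4/(\kappa\ell)$ when $w_q<1$. By (4), the indices with $w_q=1$ contribute at most $1$ to $\sum_qv_j[q]^2$. Applying Lemma 2 to $(v_j,a_j)$ with $j$ uniform, we obtain
$$\frac{\kappa^6}{256}\le m\Big(\frac1n+\frac{16}{\kappa^2\ell^2}\Big),\qquad\text{so}\qquad m\ge c\,\kappa^8\min\{n,\ell^2\}.\tag{8}$$

*The term $k\sqrt\ell$.* For $r\in\{1,\ell\}$, let $\mathcal T_r$ be the set of vectors of $\mathbb R^n$ with exactly $r$ nonzero entries, each equal to $\pm r^{-1/2}$. We call $r$ the *type* of these vectors and set $\mathcal T=\mathcal T_1\cup\mathcal T_\ell$. The next lemma bounds the overlap $X$ of Lemma 4 for vectors of different types.

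**Lemma 7.** *Let $s\in\mathcal T_1$ and $t\in\mathcal T_\ell$. Let $w\in\mathbb R^n_+$ satisfy $|w|\le k/12$ and $w\ge1$ on both supports. Then*
$$\sum_qw_q\,|\langle a_q,K_wAs\rangle\langle a_q,K_wAt\rangle|\le\frac{16\lceil\log_2\ell\rceil}{\kappa\sqrt\ell}.$$

*Proof:* Let $\xi_q\in\{\pm1\}$ be the sign of the $q$th product. For $|\zeta|\le1/2$, put
$$w^\zeta_q=w_q(1+\zeta\xi_q),\qquad f(\zeta)=\langle At,K_{w^\zeta}As\rangle.$$
The sum to be bounded is $-f'(0)$.

We have $|w^\zeta|\le k/8$, and $w^\zeta\ge1/2$ on the support of $t$. Apply Lemma 6.1, and bound the inner product at a possible common index of the two supports by $1$. This gives
$$|f(\zeta)|\le\frac{1+6/\kappa}{\sqrt\ell}\le\frac7{\kappa\sqrt\ell}.$$

The matrix $N=K_w^{1/2}\big(\sum_q\xi_qw_qa_qa_q^T\big)K_w^{1/2}$ has norm at most $1$, and
$$f(\zeta)=\sum_{i\ge0}(-\zeta)^i\,\langle K_w^{1/2}At,\ N^iK_w^{1/2}As\rangle .$$
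By (5), all coefficients are at most $1$ in modulus. So the Taylor polynomial $P$ of degree $d=\lceil\log_2\ell\rceil$ differs from $f$ by at most $1/\ell$ on $[-\frac12,\frac12]$. Bernstein's inequality $|P'(0)|\le2d\max_{|\zeta|\le1/2}|P(\zeta)|$ finishes the proof. $\square$

To control the error $Y$ of Lemma 4, we give each $t\in\mathcal T$ its own weights $w^t$ in
$$\Delta=\{w\in[0,1]^n:\ |w|=b\}.$$
With $w^0_q=b/n$ for all $q$, define
$$\hat w^t=w^t+\mathbf 1_{\operatorname{supp}t},\qquad u_t=K_{w^0+\hat w^t}At,\qquad H_t(q)=|u_t[q]|+n^{-1/2}.$$
By (4), (5) and Lemma 6.2,
$$\frac{\kappa^3}{16}\le\langle u_t,At\rangle=\|u_t\|_2^2+\sum_q\Big(\frac bn+\hat w^t_q\Big)u_t[q]^2\le1.\tag{9}$$
In particular, $n^{-1/2}\le H_t(q)\le2$.

The weights also define a Markov chain on $\mathcal T$ that alternates between the types. Given a state $s$, let $r$ be the other type, and put $\sigma_q=(r/b)\sum_{i\le q}w_i^s$. Draw $\vartheta$ uniformly in $[0,1)$, and let $R$ consist of those $q$ for which $[\sigma_{q-1},\sigma_q)$ meets $\vartheta+\mathbb Z$. This is systematic sampling [19]. It gives $|R|=r$ and $\mathbb P(q\in R)=rw_q^s/b$, and the law of $R$ is continuous in $w^s$. The next state $t\in\mathcal T_r$ has support $R$ and independent uniform signs. Thus
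$$\mathbb E[tt^T\mid s]=\operatorname{diag}(w^s)/b.\tag{10}$$

We choose the weights as in a market equilibrium, where a price $\pi_q$ prevents the overuse of atom $q$.

**Lemma 8.** *There exist weights $w^t\in\Delta$, a stationary law $p$ of the associated chain, and numbers $\rho_t\in[\frac12,2\sqrt n]$ such that $\sum_tp_tw_q^t\le3b/n$ for all $q$, and such that, for all $s,t,q$,*
$$w^s_q>0\ \text{ and }\ w^t_q<1\quad\Longrightarrow\quad\rho_tH_t(q)\le\tfrac54\,\rho_sH_s(q).\tag{11}$$

*Proof:* Let $\phi$ be continuous and nondecreasing, equal to $1$ on $[0,2b/n]$ and to $4\sqrt n$ on $[3b/n,\infty)$. Given a law $p$ on $\mathcal T$ and weights $(w^t)$, put $\bar w=\sum_tp_tw^t$ and $\pi_q=\phi(\bar w_q)$.

Replace $p$ by its image under one step of the chain. At the same time, replace each $w^t$ by the Euclidean projection onto $\Delta$ of the vector $\big(5\ln(H_t(q)/\pi_q)\big)_q$. This is a continuous map of a compact convex set into itself, so Brouwer's theorem gives a fixed point.

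At that point, $p$ is stationary. Projection onto $\Delta$ adds a constant to all coordinates and then clips them to $[0,1]$. So, for some $\rho_t>0$, the weight $w_q^t$ is the clipped value of $5\ln(\rho_tH_t(q)/\pi_q)$. Since $e^{1/5}<5/4$,
$$w_q^t>0\ \Longrightarrow\ \rho_tH_t(q)\ge\pi_q,\qquad\qquad w^t_q<1\ \Longrightarrow\ \rho_tH_t(q)\le\tfrac54\pi_q .$$
This proves (11) and $\rho_t\ge1/2$.

As $|\bar w|=b$, at least $n/2>b$ indices have $\pi_q=1$. For each $t$, one of them has $w_q^t<1$, so $\rho_t\le\frac54\sqrt n$. Finally, $\bar w_q\ge3b/n$ would give $\pi_q=4\sqrt n>\rho_tH_t(q)$ for all $t$. This would force $\bar w_q=0$, a contradiction. $\square$

We fix these objects and conclude in four steps.

*Step 1: selecting comparable states.* Let $(s,t)$ be one step of the stationary chain. The level $h(t)=\lfloor\log_2\rho_t\rfloor$ takes at most $J\le C\log k$ values, so some value $i$ has probability at least $1/J$. By stationarity,
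$$\mathbb P\big(h(s)\le i\le h(t)\big)\ge\mathbb P(h(s)\le i)-\mathbb P(h(t)<i)\ge1/J.$$
Split this event according to the type of $s$. We obtain a set $\mathcal S$ of states of one type and a set $\mathcal V$ of states of the other type such that
$$p_0:=\mathbb P(s\in\mathcal S,\ t\in\mathcal V)\ge\frac1{2J},\qquad\text{and}\qquad\rho_s\le2\rho_t\ \text{ for all }(s,t)\in\mathcal S\times\mathcal V .$$
Put $\tau=\kappa^6p_0/128^2$. We shall apply Lemma 2 to
$$U=\mathbf 1_{\mathcal V}(t)\,u_t,\qquad Z=\mathbf 1_{\mathcal S}(s)\,K_{\tau w^s}At.$$

*Step 2: the coupled inner product is large.* Let $s\in\mathcal S$ and $t\in\mathcal V$. We use (9) for the indices with $w^t_q=1$, and (11) for the others. This gives
$$\sum_qw_q^s\,u_t[q]^2\le1+\frac{25}4\sum_qw_q^sH_s(q)^2\le1+\frac{25}2\Big(1+\frac bn\Big)\le16 .$$
The vector $z=K_{\tau w^s}At$ satisfies $At-z=\tau\Sigma_{w^s}z$. By (4), it also satisfies $\tau\sum_qw^s_q\,z[q]^2\le\|At\|_2^2$. Cauchy–Schwarz and (9) therefore yield
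$$\langle u_t,z\rangle\ge\frac{\kappa^3}{16}-4\sqrt\tau\,\|At\|_2 .$$
By (10), $\mathbb E\|At\|_2^2=1$. Applying Cauchy–Schwarz once more, we obtain
$$\mathbb E\langle U,Z\rangle\ge\frac{\kappa^3p_0}{16}-4\sqrt{\tau p_0}=\frac{\kappa^3p_0}{32}.\tag{12}$$

*Step 3: the independent inner product is small.* For any two states, define
$$\mathcal E(s,t)=\sum_{q:\,w^t_q=1}w_q^s\,u_t[q]^2+\sum_{q\in\operatorname{supp}s}u_t[q]^2 .$$
Let $s\in\mathcal S$, $t\in\mathcal V$ and $\lambda=\rho_s/\rho_t\le2$. We apply Lemma 4 with
$$y=\lambda As,\qquad y'=At,\qquad w=\hat w^s,\qquad w'=\hat w^t,\qquad\omega=\tau w^s,$$
so that $u=\lambda u_s$ and $u'=u_t$.

The pooled weights have total mass at most $5b\le k/12$. Lemma 7 thus gives $X\le C\log\ell/(\kappa\sqrt\ell)$. Using (11) in both directions, we have
$$|u_t[q]|\le\tfrac54\lambda|u_s[q]|+\tfrac52n^{-1/2}\qquad\text{if } w_q^s>0,\ w_q^t<1,$$
$$\lambda|u_s[q]|\le\tfrac54|u_t[q]|+\tfrac54n^{-1/2}\qquad\text{if } w_q^t>0,\ w_q^s<1.$$
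These cases contribute at most $8b/n$ to $Y$. The remaining contributions come from indices where the other weight equals $1$, and from the unit weights on the supports. They total at most $\mathcal E(s,t)+4\mathcal E(t,s)$. Hence
$$\tau\sum_qw_q^s\langle a_q,K_{\tau w^s}u_t\rangle^2\le C\Big(\frac{\log\ell}{\kappa\sqrt\ell}+\frac bn+\mathcal E(s,t)+\mathcal E(t,s)\Big).\tag{13}$$

Now let $s$ and $t'$ be independent, each with law $p$. Lemma 8 gives $\mathbb Ew_q^s\le3b/n$. By stationarity, it also gives $\mathbb P(q\in\operatorname{supp}s)\le3\ell/n$. By (9),
$$\sum_{q:\,w_q^{t'}=1}u_{t'}[q]^2\le1,\qquad\sum_qu_{t'}[q]^2\le\frac nb .$$
Therefore $\mathbb E\,\mathcal E(s,t')=\mathbb E\,\mathcal E(t',s)\le3b/n+3\ell/b$. Combining (10) with (13), we get
$$\mathbb E\langle U',Z\rangle^2=\frac1b\,\mathbb E\Big[\mathbf 1_{\mathcal S}(s)\mathbf 1_{\mathcal V}(t')\sum_qw^s_q\langle a_q,K_{\tau w^s}u_{t'}\rangle^2\Big]\le\frac C\tau\Big(\frac{\log\ell}{\kappa\,b\sqrt\ell}+\frac1n+\frac\ell{b^2}\Big).\tag{14}$$

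*Step 4: conclusion.* Insert (12) and (14) into Lemma 2. Since $p_0\ge c/\log k$, $\tau=\kappa^6p_0/128^2$ and $b\ge k/120$, we obtain
$$m\ge\frac{c\,\kappa^{13}}{\log^4k}\min\Big\{n,\ k\sqrt\ell,\ \frac{k^2}\ell\Big\}.$$
If $\ell\le k^{2/3}$, then $k^2/\ell\ge k\sqrt\ell\ge\ell^2$, and this is the claimed bound. If $\ell>k^{2/3}$, then $\ell^2>k\sqrt\ell$, and the claim follows from (8). This proves Theorem 4. $\square$

## IV. Conclusions

We have identified what decay is worth to OMP and OLS. For $k$-step recovery under bounded noise, the least number of measurements is $\min\{n,k\sqrt L+L^2\}$ up to logarithmic factors (Theorem 1). Random sign matrices attain $k\sqrt L+L^2$ up to a logarithm (Theorem 2), and no dictionary does substantially better (Theorem 4). The quadratic cost left in [6] is thus unavoidable for nearly flat vectors. For vectors that decay faster, it comes from describing the dictionary by its coherence alone.

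Three questions remain open. The logarithmic gap in Theorem 1 has not been closed. Our converse uses noise to obtain (C1), so it does not cover exactly noiseless recovery with very ill-conditioned dictionaries. Finally, the explicit dictionaries of Theorem 3 have a term $kL^2$ where the optimum is $k\sqrt L+L^2$, so they are nearly optimal only for fast decay.
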